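# Steepest descent with exact linesearch in the plane: a sharp complexity exponent from tripod packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed smooth nonconvex function, steepest descent is known to find an $\epsilon$-critical point in $o(\epsilon^{-2})$ iterations, whether its linesearch is exact or not. We ask whether exactness lowers the exponent when the level sets are bounded. In dimension three and above it does not. In the plane it does, and the sharp exponent is $2(\gamma+1)/(\gamma+2)$, where $\gamma$ is the growth exponent in Stein's tripod packing problem. This number lies between $1.435$ and $3/2$, while the exponent for the Armijo linesearch remains $2$.

## 1 Introduction

Complexity proofs for linesearch methods usually retain a single fact about each iteration: the objective decreases by at least a multiple of the squared gradient norm. Gratton, Sim and Toint [6] showed that, on any fixed function $f$ that is bounded below and has a Lipschitz gradient, this fact gives
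$$k(\epsilon):=\min\{k\ge0 \mid \|\nabla f(x_k)\|\le\epsilon\}=o(\epsilon^{-2})$$
for the Armijo, Goldstein and exact linesearches alike. They left open whether more can be said for particular methods. Their example of slow convergence has unbounded iterates, as does the earlier one of Cartis, Gould and Toint [4] for the exact linesearch
$$x_{k+1}\in\operatorname*{argmin}_{x\in R_k}f(x),\qquad R_k=\{x_k-t\nabla f(x_k)\mid t\ge0\}.\tag{1.1}$$

However, (1.1) does more than decrease $f$. It certifies that a whole half-line contains no better point. In a bounded level set these half-lines accumulate, and later iterates must avoid all of them. *Does the method run out of room before it runs out of decrease?*

We show that it does in the plane, where the sharp exponent of $1/\epsilon$ is
$$\theta=\frac{2(\gamma+1)}{\gamma+2}\in(1.435,\,1.5],\tag{1.2}$$
with $\gamma$ the tripod packing exponent defined below. The exponent remains $2$ in every higher dimension, and also for the Armijo rule in the plane. The numerical value of $\gamma$ is a long-standing problem in extremal combinatorics, which we do not solve. Our results show that finding it is equivalent to finding the planar complexity exponent of (1.1).

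Section 2 bounds the length of certain polygonal paths, and Section 3 deduces the complexity bound. Section 4 contains the matching examples.

**Notation.** We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. In a polygonal path $x_0,x_1,\dots$, *move* $k$ is the segment from $x_k$ to $x_{k+1}\neq x_k$, travelled during the time interval $[k,k+1]$. Its *ray* $R_k$ starts at $x_k$ and passes through $x_{k+1}$. A point $x$ is *behind* move $k$ if $(x-x_k)^T(x_{k+1}-x_k)<0$. Powers of two are at least $1$. If $w$ is a power of two, a horizontal *$w$-strip* is a set $\mathbb R\times[iw,(i+1)w)$ with $i$ an integer, and vertical strips are defined similarly. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$.

## 2 A result about polygonal paths

A set of integer triples is *2-comparable* if, of any two of its members, one is strictly smaller than the other in at least two coordinates. This is automatic for two triples that agree in no coordinate. Let $G(q)$ be the largest size of a 2-comparable subset of $\{1,\dots,q\}^3$, and set
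$$\gamma=\sup_{q\ge2}\frac{\log G(q)}{\log q}.$$
Determining $G$ is a form of Stein's tripod packing problem [9]; see [1, 10]. Clearly $\gamma\le2$, and Gowers and Long [5, Th. 1.14] proved that $\gamma\ge1.546$.

We also borrow their product argument. Lexicographic products of 2-comparable sets are 2-comparable, so the supremum is also the limit as $q\to\infty$. Moreover, suppose that a 2-comparable set of $P$ triples takes $c$, $r$ and $S$ distinct values in its three coordinates. Multiplying it by its two cyclic shifts gives
$$P^3\le G(rcS)\le(rcS)^\gamma.\tag{2.1}$$

> **Theorem 2.1.** Let $m\ge2$ be a power of two and $N\le m^2$. Let $x_0,\dots,x_N\in(0,m)^2$ have non-integer coordinates, with moves alternately horizontal and vertical and coloured with at most $\log_2m$ colours. Suppose that, for any two parallel moves $k<j$:
>
> **(A1)** if their lines are at distance at most $\sqrt{j-k}$, then $x_j$ is behind move $k$;
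>
> **(A2)** if they have the same colour, then $\operatorname{dist}(x_{j+1},R_k)>2\sqrt{j-k}$.
>
> Then $N\le C\,m^\theta(\log_2m)^C$ for an absolute constant $C$.

The proof extracts monotone staircases from the path and shows that those in a small cell form a 2-comparable set. If $N$ is large, the staircases are long (Step 2) and one such set is both small and dense (Steps 4 and 5). Inequality (2.1) limits the extent to which this can happen.

**Proof.** Since $\theta>7/5$, we may assume that $m$ is large and $N\ge m^{7/5}$. We write $A\lessapprox B$ if $A\le(\log_2m)^CB$ for an absolute constant $C$, and put
$$\kappa=m^3/N^2.$$

*Step 1: choice of scales.* After reflections, there are at least $(N-2)/8$ indices $k$ such that move $k-1$ goes north and move $k$ goes east. For a strip $J$, let $T(J)$ be the index of the last move that lies in $J$ and is parallel to it. Discard the at most $3m$ indices $k$ such that $T(J)<k+2$ for one of the two $1$-strips containing $x_k$.

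For each remaining $k$, let $b$ be the largest power of two such that the horizontal $b$-strip $J$ containing $x_k$ satisfies $T(J)\ge k+2b^2$. Define $a$ and the vertical $a$-strip $I$ in the same way. By maximality,
$$2b^2\le T(J)-k<8b^2,\qquad 2a^2\le T(I)-k<8a^2.\tag{2.2}$$
By (A1), the point $x_{T(J)}$ is behind every horizontal move in $J$ of index at most $k+b^2$. All these moves therefore lead away from one vertical line, which gives the following property.

**(M)** A piece of the path that stays in $J$ and ends by time $k+b^2$ has monotone abscissa. Likewise, a piece that stays in $I$ and ends by time $k+a^2$ has monotone ordinate.

A *cell* is the intersection of a vertical $a$-strip and a horizontal $b$-strip. A *loop at $k$* is a piece of the path whose time interval contains $k$, whose ends lie in a common cell, and which is not contained in that cell. Its ends need not be vertices. A loop involves two opposite moves, so it lasts at least one unit of time. Let $\sigma$ be the largest power of two not exceeding $\min(a,b)$ such that every loop at $k$ lasts at least $\sigma^2$.

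If $\sigma<\min(a,b)$, fix a loop $\Gamma_k$ at $k$ lasting less than $4\sigma^2\le\min(a,b)^2$. By (M), it is contained in neither $I$ nor $J$. Let $\alpha\ge a$ be the largest power of two such that $\Gamma_k$ is not contained in a vertical $\alpha$-strip. Define $\beta\ge b$ similarly with horizontal strips.

By the pigeonhole principle, we can *select* $\gtrapprox N$ indices $k$ that share the values of $a,b,\sigma$, those of $\alpha,\beta$ if defined, and the colour of move $k-1$.

A *lane* is the set of moves with a given direction and colour that lie in a given $\sigma$-strip parallel to them. There are $\lessapprox m/\sigma$ lanes. Conditions (A1) and (A2) give:

**(L)** If moves $k$ and $j\ge k+\sigma^2$ are in the same lane, all of move $j$ is behind move $k$.

A *visit* is a maximal time interval that is spent in one cell and contains a selected index. Pigeonholing again, we may assume that every visit contains between $\ell$ and $2\ell$ selected indices. If $k<j$ are selected in the same visit, (M) shows that both coordinates are nondecreasing on $[k,j]$. Applying (A1) to moves $k,j$ and to moves $k-1,j-1$, we find that
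$$\text{both coordinates of }x_j-x_k\text{ exceed }1.\tag{2.3}$$
In particular, $\ell\le\min(a,b)$.

*Step 2: visits are long.* We prove that
$$\ell/\sigma\gtrapprox N^{3/2}/m^2.\tag{2.4}$$
All visits but at most one end by crossing a side of their cell. Keep those using the most common side. We treat the top side; the other cases are identical, since only (2.2), (L) and the definition of $\sigma$ are used. By pigeonholing, there are $B\le m/b$ horizontal $b$-strips, each containing between $\nu$ and $2\nu$ of these visits, with $B\nu\ell\gtrapprox N$.

Let $J$ be such a strip. The path crosses its top line northwards at the end of each of the first $\nu-1$ visits, and southwards before the next one. Choose one such southward crossing each time. Suppose that two of these crossings were made by moves in the same lane. The piece between them would be a loop at a selected index, and so would last at least $\sigma^2$. By (L), the two moves could not cross the same line. Hence $J$ uses $(\nu-1)^2$ distinct pairs consisting of a northward and a southward lane.

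By (2.2), these crossing moves have indices in $(T(J)-8b^2,T(J)-2b^2]$. If $J$ and $J'$ used a common pair and $T(J')\ge T(J)+8b^2$, then (L) would place the top line of $J'$ both below and above that of $J$. The strips using a given pair therefore have all their selected indices in an interval of length $16b^2$, and there are at most $16b^2/(\nu\ell)$ of them. Thus
$$B(\nu-1)^2\lessapprox\frac{m^2}{\sigma^2}\,\frac{b^2}{\nu\ell}.$$
For $\nu\ge2$, this gives $\nu\sigma\lessapprox mb/\sqrt N$. The same holds for $\nu=1$, because $\sigma\le b$ and $N\le m^2$. Substitution in $N\lessapprox(m/b)\nu\ell$ proves (2.4).

Since $N\ge m^{7/5}$ and $m$ is large, (2.4) implies $\ell\ge10\sigma$. Hence $\sigma<\min(a,b)$, and the loops $\Gamma_k$ are defined.

*Step 3: 2-comparable sets.* We call the horizontal and vertical $\sigma$-strips *rows* and *columns*, and the time interval $[t\sigma^2,(t+1)\sigma^2)$ *window* $t$.

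Because $\Gamma_k$ leaves the cell of $x_k$, each selected index is within $4\sigma^2$ of an end of its visit. The selected indices of a visit thus meet at most ten windows. Choose a window containing at least $\ell/10$ of them. Taking every $\sigma$-th one, we obtain
$$\Lambda=\lceil\ell/(10\sigma)\rceil\le\ell/(5\sigma)$$
vertices. We call them *points*, and say that they form a *chain*. By (2.3), rows and columns increase strictly along a chain. There are $\gtrapprox N/\sigma$ points in all, and at most $2\sigma$ in any window. Two chains in the same cell have different windows, by the definition of $\sigma$.

A *box* is the intersection of a vertical $\alpha$-strip and a horizontal $\beta$-strip. The loop $\Gamma_k$ lies in one vertical $2\alpha$-strip and one horizontal $2\beta$-strip. It lasts at least $\sigma^2$, so its time interval contains an endpoint of the window of $k$. The points of a window therefore lie in at most eight boxes. We keep only those in the most populated one, called the box of that window. We also keep only the windows in the most populated residue class modulo $10$. From now on, only windows containing points are counted, and their number $W$ satisfies
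$$N/\sigma^2\lessapprox W\le2N/\sigma^2.$$

Let $x_k$ and $x_j$ be points from different windows, with $k<j$. Applying (A2) to moves $k-1$ and $j-1$ gives $\|x_j-x_k\|>2\sigma$, so the points cannot share both a row and a column. With (A1) for moves $k,j$ and (L) for moves $k-1,j-1$, this yields:

**(T)** If the two points share a row, the later one is in a column further west. If they share a column, the later one is in a row further south.

Consequently, the triples (column, row, $-$window) of the points of any one cell form a 2-comparable set.

*Step 4: few rows and columns are in use at a time.* In each window choose a point $x_k$. The loop $\Gamma_k$ leaves the $\alpha$-strip of $x_k$ and has its ends in a common $\alpha$-strip. It therefore involves a westward move crossing one of the two vertical lines that bound the box. Similarly, it involves a southward move crossing one of the two horizontal lines. Attach these two moves to the window. Moves attached to different windows occur in the order of the windows, and their indices differ by at least $\sigma^2$.

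By (L), two attached southward moves in the same lane cannot cross the same horizontal line. Hence $W\lessapprox(m/\beta)(m/\sigma)$. Arguing in the same way for $\alpha$, we obtain
$$\alpha,\beta\lessapprox m^2\sigma/N.\tag{2.5}$$

Say that a row is *present* at window $t$ if, within the box of $t$, it contains a point from a window $\le t$ and a point from a window $\ge t$. Suppose a row is present at $t$ and at $t'>t$. By (T), the box of $t'$ is not further east than that of $t$. By (L), the two attached westward moves cannot be in the same lane while crossing the lines on the same side of their boxes. Both moves lie in the $2\beta$-strip containing the row, so each row is present at $\lessapprox\beta/\sigma$ windows. The same reasoning applies to columns. The numbers $r_t$ and $c_t$ of rows and columns present at $t$ thus satisfy
$$\sum_tr_t\lessapprox m\beta/\sigma^2,\qquad\sum_tc_t\lessapprox m\alpha/\sigma^2.\tag{2.6}$$

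Say that a row or column is *open* at a chain of window $t$ if, within the cell of that chain, it contains a point from a window $\le t$ and a point from a window $>t$. It is then present at $t$ and, by (T), open at no other chain of window $t$. There are $\gtrapprox N/(\sigma\Lambda)$ chains. By (2.5) and (2.6), after discarding at most half of them,
$$\text{each chain has }\lessapprox\kappa\Lambda\text{ open rows and columns.}\tag{2.7}$$

Next, discard the windows with $r_t>\lambda m\beta/N$, with $c_t>\lambda m\alpha/N$, or with fewer than $\sigma/\lambda$ points. By (2.6), these contain $\lessapprox N/(\sigma\lambda)$ points in all. If $\lambda$ is a large enough fixed power of $\log_2 m$, then $\gtrapprox N/\sigma$ points remain, and
$$r_t\lessapprox m\beta/N,\qquad c_t\lessapprox m\alpha/N,\qquad\text{each window has }\gtrapprox\sigma\text{ points.}\tag{2.8}$$
Note that discarding points never makes a row or column present or open.

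*Step 5: a small dense set.* For a set of points, let $P$, $r$ and $c$ be its numbers of points, rows and columns. We look for a set of $S$ chains in one cell such that
$$rc\lessapprox\kappa P\qquad\text{and}\qquad S\lessapprox\kappa\Lambda.\tag{2.9}$$

Split the windows of each box chronologically into groups of $p=\lceil\alpha\beta/(m\sigma)\rceil$, the last group being possibly smaller. We first find a group with $rc\lessapprox\kappa P$. If $p=1$, any group will do, since (2.8) gives
$$rc\lessapprox m^2\alpha\beta/N^2\le\kappa\sigma\lessapprox\kappa P.$$

Let $p\ge2$. Each row of a group either occurs in no earlier group of the same box, or is present at the group's first window. At most $W/p$ groups have a predecessor in their box. Summing over groups,
$$\sum r\lessapprox\frac m\sigma\,\frac m\alpha+\frac Wp\,\frac{m\beta}N\lessapprox\frac{m^2}{\alpha\sigma},\qquad\text{and similarly}\qquad\sum c\lessapprox\frac{m^2}{\beta\sigma}.$$
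As $\sum P\gtrapprox N/\sigma$, some group has $\alpha r+\beta c\lessapprox m^2P/N$. Since $P\le2\sigma p\le4\alpha\beta/m$, this group satisfies
$$rc\lessapprox\frac{m^4P^2}{N^2\alpha\beta}\lessapprox\kappa P.$$

Now divide the group according to cells. The products $rc$ of the parts sum to at most that of the group, so some part also has $rc\lessapprox\kappa P$. It consists of $S$ chains, with $P=S\Lambda\le rc$. In particular $\kappa\gtrapprox1$, and so $\rho:=\lceil\kappa\Lambda\rceil\lessapprox\kappa\Lambda$. If $S\le\rho$, then (2.9) holds.

Otherwise, form $h=\lfloor S/\rho\rfloor$ successive runs of $\rho$ chronologically consecutive chains. A row or column of a run either occurs in no earlier run, or is open at the last chain of the previous run. By (2.7) and averaging, some run has $r'$ rows and $c'$ columns with
$$r'\lessapprox r/h+\rho,\qquad c'\lessapprox c/h+\rho.$$
Also $r'\le r$ and $c'\le c$. If $\max(r,c)\ge h\rho$, it follows that $r'c'\lessapprox rc/h\lessapprox\kappa\rho\Lambda$. If not, $r'c'\lessapprox\rho^2\lessapprox\kappa\rho\Lambda$. In both cases the run satisfies (2.9).

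*Step 6: conclusion.* Applying (2.1) to a set satisfying (2.9) gives
$$P^{3/\gamma}\le rcS\lessapprox\kappa P^2/\Lambda.$$
Since $\gamma\ge3/2$ and $P=S\Lambda\lessapprox\kappa\Lambda^2$, we deduce that $\Lambda\lessapprox\kappa(\kappa\Lambda^2)^{2-3/\gamma}$, that is, $\Lambda^{2-\gamma}\lessapprox\kappa^{\gamma-1}$. With (2.4) and $\gamma\le2$, this becomes
$$\left(\frac{N^{3/2}}{m^2}\right)^{2-\gamma}\lessapprox\left(\frac{m^3}{N^2}\right)^{\gamma-1}.$$
Hence $N^{1+\gamma/2}\lessapprox m^{1+\gamma}$, which is the desired bound. $\square$

## 3 Application to steepest descent in the plane

> **Theorem 3.1.** Let $f:\mathbb R^2\to\mathbb R$ have an $L$-Lipschitz gradient, and let $\{x\mid f(x)\le f(x_0)\}$ have diameter at most $D$. For every sequence generated by (1.1) and every $\epsilon\in(0,LD/2]$,
> $$k(\epsilon)\le C\left(\frac{LD}\epsilon\right)^{\theta}\left(\log_2\frac{LD}\epsilon\right)^C,$$
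> where $C$ is an absolute constant.

**Proof.** We use the classical relations
$$f_k-f_{k+1}\ge\|g_k\|^2/(2L),\qquad g_{k+1}^Tg_k=0.$$
The level set contains a global minimizer, so $\|g_k\|\le LD$ and $f_0-\min f\le LD^2/2$. Hence $k(\epsilon)\le(LD/\epsilon)^2$. Put $N=k(\epsilon)-1$, which we may assume to be positive. Then $\|g_k\|>\epsilon$ for $k\le N$.

Consecutive moves are orthogonal, so after a rotation they are alternately horizontal and vertical. Give move $k$ the colour $\lfloor\log_2(\|g_{k+1}\|/\epsilon)\rfloor$.

Let $k<j<N$ be parallel moves, $i\in\{j,j+1\}$ and $y\in R_k$. Put $h=\|y-x_i\|$ and $\Delta=f_{k+1}-f_i$. As $j\ge k+2$,
$$2L\Delta\ge\max\left[\|g_{k+1}\|^2,\tfrac12(j-k)\epsilon^2\right].$$
Exactness of the linesearch gives $f_{k+1}\le f(y)$, and therefore
$$\Delta\le g_i^T(y-x_i)+\tfrac12Lh^2.$$
Consider two situations.

- If $x_j$ is not behind move $k$, take $i=j$ and let $y$ be the orthogonal projection of $x_j$ on the line of that move. Then $y\in R_k$ and the linear term vanishes.
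- If moves $k$ and $j$ have the same colour, take $i=j+1$ and any $y\in R_k$. The linear term is then at most $2\|g_{k+1}\|h$.

In both situations $\Delta\le\sqrt{8L\Delta}\,h+\frac12Lh^2$, which forces
$$h>\frac14\sqrt{\frac\Delta L}\ge\frac\epsilon{8L}\sqrt{j-k}.\tag{3.1}$$
With $\epsilon/(16L)$ as the unit of length, this proves (A1) and (A2). Let $m$ be the least power of two exceeding $16LD/\epsilon$. There are at most $\log_2m$ colours, and Theorem 2.1 applies after a suitable translation. $\square$

If $f$ were minimized over the whole line instead of the half-line, (3.1) would separate the lines of any two parallel moves, giving $k(\epsilon)=O(LD/\epsilon)$ at once. The larger exponent $\theta$ arises because the method (1.1) can return behind its earlier rays.

## 4 How sharp is the bound?

### 4.1 From paths to functions

Our examples prescribe the iterates first. Whitney's extension theorem then plays the role that Hermite interpolation has in [6].

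> **Lemma 4.1.** Let $\{x_k\}$ be a convergent polygonal path in $\mathbb R^n$, and let $c\in(0,1]$. Let $\{\omega_k\}$ be positive and square-summable, with $c\,\omega_j\le\omega_k$ for $j\ge k$. Define
> $$f_k=\sum_{i\ge k}\omega_i^2,\qquad g_k=-\omega_k\frac{x_{k+1}-x_k}{\|x_{k+1}-x_k\|}.$$
> (a) If $\|x_j-x_k\|\ge c\sqrt{f_k-f_j}$ for all $k<j$, there is a coercive $f$ with Lipschitz gradient such that $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$.
>
> (b) If consecutive moves are orthogonal and
> $$\operatorname{dist}(x_j,R_k)\ge c\sqrt{f_k-f_j}\qquad(j\ge k+2),\tag{4.1}$$
> there is such an $f$ for which each $x_{k+1}$ is the unique minimizer on $R_k$.

**Proof.** (a) Add the limit $x_\infty$, with $f_\infty=\omega_\infty=0$ and $g_\infty=0$, to obtain a compact set $E$. For $k<j\le\infty$,
$$f_k-f_j\le c^{-2}\|x_j-x_k\|^2,\qquad\max(\omega_k,\omega_j)\le c^{-2}\|x_j-x_k\|.$$
Hence, uniformly in $i$ and $j$,
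$$\|g_i-g_j\|=O(\|x_i-x_j\|),\qquad|f_i-f_j-g_j^T(x_i-x_j)|=O(\|x_i-x_j\|^2).$$
Under these conditions, Whitney's theorem [8, Ch. VI, Th. 4] provides a function $\phi$ with Lipschitz gradient that interpolates the data.

By [8, Ch. VI, Th. 2], there is a function $\varrho\asymp\operatorname{dist}(\cdot,E)$, smooth off $E$, with $\|\nabla\varrho\|=O(1)$ and $\|\nabla^2\varrho\|=O(1/\varrho)$. Its square has a Lipschitz gradient and vanishes to first order on $E$. Take $f=\phi+K\varrho^2$. If $K$ is large enough, then
$$f(x)\ge f_j+g_j^T(x-x_j)+2c^{-2}h^2\tag{4.2}$$
whenever $x_j$ is a point of $E$ nearest to $x$ and $h=\|x-x_j\|$. In particular, $f$ is coercive.

(b) Since $x_k\in R_k$, and $x_k\in R_{k-1}$ for $k\ge1$, condition (4.1) implies the hypothesis of (a) after decreasing $c$ if necessary. Let $x\in R_k\setminus\{x_{k+1}\}$ and apply (4.2).

- If $j\le k$, then $f(x)\ge f_j-\omega_j^2/8>f_{j+1}\ge f_{k+1}$.
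- If $j=k+1$, the linear term vanishes and $h>0$, so $f(x)>f_{k+1}$.
- If $k+2\le j\le\infty$, then $h\ge c\sqrt{f_k-f_j}\ge c^2\omega_j$, so $f(x)\ge f_j+c^{-2}h^2\ge f_k>f_{k+1}$. $\square$

### 4.2 The exponent $\theta$ cannot be lowered

A *route* is a finite sequence of lines, alternately horizontal and vertical, which starts with a horizontal line and ends with a vertical one. Successive parallel lines are distinct. Each interior line carries a move, from the preceding line to the next, and the ray of that move. On the first and last lines, we take both the move and the ray to be the whole line. Extending a route can therefore only shrink its existing moves and rays.

A route is *separated* if, for any parallel lines $k<j$, move $j$ is at distance at least $\sqrt{j-k}$ from ray $k$.

> **Lemma 4.2.** Fix $q$ such that $d=\lfloor G(q)/(2q)\rfloor\ge2$. For each $h\ge1$ there is a separated route with $N_h\asymp(q^4d^2)^h$ lines, whose coordinates lie in an interval of length $O(h(4q^3d)^h)$. The implied constants depend only on $q$.

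**Proof.** Take a largest 2-comparable subset of $\{1,\dots,q\}^3$. Cut each class of triples with equal third coordinate into blocks of size $d$. Fewer than $qd\le G(q)/2$ triples are left over, so there are at least $q$ blocks. Keep $q$ of them, numbered $t=1,\dots,q$ by nonincreasing third coordinate, and write their members as $(X,Y,t)$. They have the following property.

**(B)** Within a block, $X$ and $Y$ increase strictly together. If members of blocks $t<t'$ share one of $X$ and $Y$, the other is strictly smaller in block $t'$.

*Stage 1: packing staircases.* Put $\sigma=16d^h$. An *$(S,\ell,w)$-bundle* is a sequence of $S$ routes, called staircases, each having $\ell$ lines with coordinates in $[0,w]$, such that:

- along a staircase, the coordinates of successive parallel lines increase by at least $2$;
- for $i<i'$, each move of staircase $i'$ is at distance at least $\sigma\sqrt{i'-i}$ from each parallel ray of staircase $i$.

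The first condition makes each staircase separated. We start from a $(1,2\sigma,2\sigma)$-bundle and apply the following operation $h$ times.

Let $e=q\sigma S$. Take a $q\times q$ array of squares of side $w+4qe$, separated by gaps $e$. For each triple $(X,Y,t)$, place a copy of the bundle in the centre of square $(X,Y)$. Each of the four margins of a square accommodates $q$ slots of width $e$, at distance at least $e$ from one another and from the central part. Thus every copy can have its own slot in each margin, used by no other copy in that row or column of the array.

We *cap* every staircase of every copy with four new lines. Before it, put a horizontal line in the bottom slot and a vertical line in the left slot. After it, put a horizontal line in the top slot and a vertical line in the right slot. The $S$ lines in a slot are spaced by $\sigma$, in the order of the staircases. Every move on an old line now stays in its square and points north or east.

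The new staircase $(t,i)$ is the concatenation, in increasing order of $X$, of the capped staircases $i$ of the $d$ copies in block $t$. By (B), it satisfies the first condition. Order the pairs $(t,i)$ lexicographically.

For the second condition, a distance of $e\ge\sigma\sqrt{qS}$ always suffices. Parallel lines of different staircases can be closer than $e$ in only three ways.

1. They are caps in the same slot. Their distance is then $\sigma|i'-i|$, which suffices.
2. They are old lines of the same copy. The condition is then inherited.
3. They are old lines of two copies in the same row or column of the array, say the same row. By (B), the move of the later staircase lies in a square further west. The earlier ray points east, so their distance is at least $e$.

We obtain a bundle with parameters
$$\big(qS,\ d(\ell+4),\ q(w+(4q+1)q\sigma S)\big).$$
After $h$ operations,
$$S=q^h,\qquad2\sigma d^h\le\ell\le(2\sigma+8)d^h,\qquad w=O(h\sigma q^h).$$
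In particular, $2(\ell+2)\le\sigma^2$.

*Stage 2: joining the staircases.* An *$(N,B,w)$-route* is a separated route of $N$ lines whose coordinates lie in the *bands* $[2iw,(2i+1)w]$, $0\le i<B$. In addition, horizontal bands are labelled east or west, vertical bands are labelled north or south, and every interior move follows the label of its band. The bands of the first and last lines must be labelled east and north, respectively.

Let $w_0=Ch\sigma q^h$, with $C$ large in terms of $q$. Take two bands of width $w_0$ in each coordinate, and put the bundle in the lower horizontal band and the right vertical band. Between consecutive staircases, insert a horizontal line in the upper band and a vertical line in the left band. The inserted lines are spaced by $\sigma$, in order, and their moves go west and south.

Count each inserted line with the preceding staircase. The positions in the route of lines belonging to staircases $i<i'$ then differ by at most
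$$2(i'-i)(\ell+2)\le\sigma^2(i'-i).$$
The total number of lines is $M\le\sigma^2q^h\le w_0^2$. The result is therefore an $(M,2,w_0)$-route, with $M\asymp(qd^2)^h$.

*Stage 3: reusing the return lines.* Given an $(N,B,w)$-route with $w^2\ge q^3(N+4)$, we construct an $(N',B',w')$-route with
$$N'=q^3(N+4),\qquad B'=q(B+2q^2),\qquad w'=4qw.$$
In each coordinate, divide the $B'$ new bands into $q$ consecutive sectors. Each sector has $B$ central bands, labelled like the old ones, with $q^2$ spare bands on either side.

For each $(X,Y,Z)\in\{0,\dots,q-1\}^3$, make a copy of the old route as follows. A horizontal line at offset $s\in[0,w]$ in its band is sent to the corresponding central band of sector $Y$, at offset $s+2w\tau\le w'$, where
$$\tau=\begin{cases}Z+X&\text{if the band is labelled east,}\\ Z+q-1-X&\text{if it is labelled west.}\end{cases}$$
Vertical lines are treated in the same way, exchanging $X$ and $Y$ and reading north and south for east and west. These coordinate maps are increasing and do not reduce distances, so each copy is separated.

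Cap each copy as in Stage 1, using four spare bands of its sectors that are reserved for it. All moves on old lines, including the first and last, then follow their labels and stay within their sectors. Concatenate the capped copies in any order in which $Z$ is nondecreasing. Each spare band contains one line, so it can be labelled as required.

To check separation, note that a distance of $w\ge\sqrt{N'}$ always suffices. We therefore need only consider old lines of different copies that lie in the same band and have the same $\tau$. Suppose they are horizontal. The copies then have the same $Y$, and the later one must have strictly larger $Z$. Its $X$ is thus smaller if the band is labelled east, and larger if it is labelled west. In either case, the later move lies in a sector behind the earlier ray, at distance at least $w'$. The vertical case is the same.

This operation can be applied $h$ times to the route of Stage 2. Indeed, after $j$ applications, $w=(4q)^jw_0$ and $N\le q^{3j}(M+8)$, while $w_0^2\ge q^{h+2}(M+8)$ for $C$ large. The final route has $\asymp q^{3h}M$ lines, and $O(q^h)$ bands of width $(4q)^hw_0$ in each coordinate. $\square$

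> **Theorem 4.3.** For every $\delta>0$ there are a coercive $f:\mathbb R^2\to\mathbb R$ with Lipschitz gradient and a point $x_0$ such that (1.1) defines a unique sequence, and $k(\epsilon)\ge\epsilon^{-\theta+\delta}$ for all sufficiently small $\epsilon$.

**Proof.** Scale the $h$-th route of Lemma 4.2 by $\eta_h=(16q^3d)^{-h}$. Translate it so that its coordinates lie in an interval $U_h$ of length $O(h4^{-h})$, where $U_{h+1}$ lies to the right of $U_h$ at distance $2^{-h}$. Concatenate all the routes, and let $\{x_k\}$ be the intersections of consecutive lines. This sequence converges.

Set $\omega_k=\eta_h$ when move $k$ belongs to route $h$, so that $f_k=O(4^{-h})$. A later parallel move $j$ is at distance at least $\eta_h\sqrt{j-k}$ from $R_k$ if it belongs to the same route, and at least $2^{-h}$ otherwise. In both cases, this is at least a constant multiple of $\sqrt{f_k-f_{j+1}}$. Every $x_i$ with $i\ge k+2$ is an end of such a move, so (4.1) holds.

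Let $f$ be given by Lemma 4.1(b). For $\eta_{h+1}\le\epsilon<\eta_h$, we have $k(\epsilon)\ge N_h-1$. This is at least a constant multiple of $\epsilon^{-\theta_q}$, where
$$\theta_q=\frac{\log(q^4d^2)}{\log(16q^3d)}.$$
As $q\to\infty$, $\log d/\log q\to\gamma-1$, and hence $\theta_q\to\theta$. It remains to fix $q$ large enough. $\square$

### 4.3 Three or more variables

> **Theorem 4.4.** For every $n\ge3$ there are a coercive $f:\mathbb R^n\to\mathbb R$ with Lipschitz gradient, a point $x_0$ and a constant $c>0$ such that (1.1) defines a unique sequence, and $k(\epsilon)\ge c\,\epsilon^{-2}|\log\epsilon|^{-6}$ for all sufficiently small $\epsilon$.

**Proof.** Call a real sequence $z_1,\dots,z_N$, with $N$ divisible by $3$, *spread* if
$$\max\big(|z_i-z_l|,\,|z_{i'}-z_{l'}|\big)\ge\sqrt{|i-l|}\tag{4.3}$$
whenever $i\equiv l$ and $i'\equiv l'$ modulo $3$, with $|i-i'|,|l-l'|\in\{1,2\}$. The sequence $0,0,0$ is spread.

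Given a spread sequence in $[0,w]$, let $e=\sqrt{4(N+3)}$. For each
$$v\in\{(0,0,0),(0,1,1),(1,0,1),(1,1,0)\},$$
make a copy by adding $(w+e)v$ to each successive triple of terms. Concatenate the four copies, following each by three new terms. The twelve new terms are $2w+2e,2w+3e,\dots,2w+13e$.

We check (4.3) for $i\ne l$, noting that a difference of $e$ always suffices. If $z_i$ or $z_l$ is new, they differ by at least $e$. If both are old and $z_{i'}$ or $z_{l'}$ is new, then $i'\ne l'$, and those two terms differ by at least $e$. If all four terms are old, each of the pairs $(i,i')$ and $(l,l')$ lies within one copy. For the same copy, (4.3) is inherited. For different copies, it holds because any two of the vectors $v$ differ in two coordinates.

After $h$ repetitions, we have a spread sequence of $\asymp4^h$ terms in an interval of length $O(h2^h)$. Scale it by $\eta_h=2^{-h}h^{-3}$. Place these sequences in successive intervals, leaving a gap $h^{-2}$ after the $h$-th, and concatenate them into a convergent sequence $\{z_i\}$.

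Let $x_k\in\mathbb R^3\subset\mathbb R^n$ have coordinates $z_{k+1},z_{k+2},z_{k+3}$, where $z_i$ occupies position $i$ modulo $3$. Consecutive moves follow different axes, and move $k$ keeps $z_{k+2}$ and $z_{k+3}$ fixed. Put $\omega_k=\eta_h$ if $z_{k+2}$ belongs to sequence $h$. Then $f_k=O(h^{-5})$, and $f_k-f_j\le(j-k)\eta_h^2$ for $j>k$.

For $j\ge k+2$, let $z_l$ and $z_{l'}$ be the coordinates of $x_j$ in the positions of $z_{k+2}$ and $z_{k+3}$. Then $l\ge k+5$, $l'\ge k+3$ and $l-(k+2)\ge(j-k)/2$. If all four terms belong to sequence $h$, (4.3) shows that $x_j$ is at distance at least $\eta_h\sqrt{(j-k)/2}$ from the line of move $k$. Otherwise, this distance is at least $h^{-2}$. Since also $z_1\neq z_4$, all moves are nondegenerate, and (4.1) holds.

Lemma 4.1(b) now gives a function for which $k(\epsilon)$ is at least a constant multiple of $4^h=\eta_h^{-2}h^{-6}$ whenever $\eta_{h+1}\le\epsilon<\eta_h$. $\square$

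### 4.4 The Armijo linesearch in the plane

We finally check that the gain in Theorem 3.1 does not come from boundedness alone. For every $p\in(1,2)$, a von Koch curve provides a map $\psi:[0,1]\to\mathbb R^2$ with $\|\psi(s)-\psi(t)\|\asymp|s-t|^{1/p}$; see [2]. For $\mu>0$, put
$$t_k=(k+1)^{-\mu},\qquad x_k=\psi(t_k),\qquad\omega_k=\|x_{k+1}-x_k\|\asymp(k+1)^{-(1+\mu)/p}.$$
Since $2/p>1$, we have for $k<j$ that
$$f_k-f_j\asymp\sum_{i=k}^{j-1}(t_i-t_{i+1})^{2/p}\le(t_k-t_j)^{2/p}\asymp\|x_j-x_k\|^2.$$
Lemma 4.1(a) gives a coercive $f$ with $x_{k+1}=x_k-g_k$ and $f_k-f_{k+1}=\|g_k\|^2$. The Armijo rule with initial stepsize one accepts each of these steps, and $k(\epsilon)\asymp\epsilon^{-p/(1+\mu)}$. This exponent can be made arbitrarily close to $2$.

## 5 Conclusion

For a fixed function with Lipschitz gradient and bounded level sets, the sharp complexity exponent of steepest descent with exact linesearch is $2(\gamma+1)/(\gamma+2)$ in the plane and $2$ in higher dimensions. The $o(\epsilon^{-2})$ bound of [6] can thus be improved by a power of $\epsilon$ in the first case, and by at most a power of $|\log\epsilon|$ in the second. Each of our examples is a single function that is slow for all small $\epsilon$, as the asymptotic setting of [6] requires.

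These results concern one classical method. They differ in nature from oracle bounds in fixed dimension, such as those of Hollender and Zampetakis [7], which allow algorithms designed for the purpose. The connection between planar exact linesearch and coordinate minimization was used by Bolte and Pauwels [3] to show that the iterates may fail to converge, even for a convex function. Theorem 3.1 does not require their convergence.

Our upper bound relies on global minimization along the ray, and it does not cover searches that stop at a local minimizer. We also do not know whether its logarithmic factor is needed. Finally, since $\gamma=2(\theta-1)/(2-\theta)$, any further improvement in the upper or lower exponent for planar steepest descent would give a corresponding improvement for tripod packing.
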